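\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\parskip \medskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\MM{\mathcal{M}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{\bf Skorokhod reflection in multiclass fluid networks:\\
a characterization of static priority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service discipline divides the Skorokhod reflection of a continuous bounded
variation function among several classes of fluid. We ask when this division
determines the flow in a network with one loop-free route per class, the same
discipline at every node, and time-varying arrivals and capacities. Among
work-conserving, nonanticipating disciplines that start afresh when the queue
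empties, static priority is the only one for which Loynes' theorem holds in all
networks. Among those that are also scale invariant, it is the only one for
which all networks have a unique solution from the empty state, or even an
adapted or a continuous choice of solutions. For all disciplines given by an
integral representation of the reflection, including FIFO and LIFO, uniqueness
fails in one fixed network of unit-rate nodes whose load never exceeds $0.999$.
For FIFO, uniqueness for all data holds exactly in the feedforward networks.
\end{abstract}

\section{Introduction}

Suppose that a fluid queue starts empty and that, during each interval $(s,t]$,
it receives an amount $A(s,t]$ and is able to serve an amount $C(s,t]$. Its
content is then
\begin{equation}
\label{Qstar}
Q^*(t) = \sup_{0\le s\le t}\{A(s,t]-C(s,t]\},
\end{equation}
the one-sided Skorokhod reflection \cite{SK} of $A-C$. Much of queueing theory
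rests on two properties of this map. It is Lipschitz, so limit theorems for the
input carry over to the queue. Also, by Loynes' theorem \cite{LOY}, stationary
ergodic input with load below one produces exactly one stationary content, and
this content is a function of the past input.

If $A$ and $C$ have no atoms, $Q^*$ satisfies the integral representation
\begin{equation}
\label{ir}
Q(t)=\int_0^t \1(Q(s)>C(s,t])\,dA(s)
\end{equation}
of \cite{KZD,KL}. Anantharam and Konstantopoulos \cite{AK} determined the sense
in which \eqref{ir} characterizes reflection: $Q^*$ is its maximal solution.

The integrand in \eqref{ir} records which fluid is still present, information
that \eqref{Qstar} does not contain. If $A=A_1+\dots+A_k$ is a superposition of
classes, then
\begin{equation}
\label{fifo}
Q_i(t)=\int_0^t \1(Q^*(s)>C(s,t])\,dA_i(s)
\end{equation}
is the content of class $i$ under first-in first-out (FIFO) service. Connecting
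such queues gives a system of integral equations, and in the presence of
feedback there is no explicit formula to fall back on. The question of
\cite{AK} then returns. Does the system characterize the flow, either outright
or through a selection principle such as maximality? The same can be asked of
any other rule for dividing $Q^*$ among the classes.

Positive answers are known in special situations. Single-class networks have a
continuous reflection map \cite{HR}, and feedforward multiclass networks can be
treated one node at a time \cite{PET}. Dupuis and Ramanan \cite{DR} gave
conditions under which a two-node feedback network with generalized processor
sharing has a Lipschitz Skorokhod map. For FIFO with constant rates and
class-independent service times, Bramson \cite{B96} proved convergence to
equilibrium, and Khanin et al.\ \cite{KKRV} proved that a reentrant line has a
unique steady solution.

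There are also negative examples. The Skorokhod problem in an orthant may have
several solutions \cite{BEK}, and so may the fluid models of particular
disciplines; see \cite{B08}. FIFO networks with class-dependent service times
may have no conventional heavy traffic limit \cite{DW,WHI}. Priorities that
differ between nodes can cause instability \cite{RS}. Under time-varying input,
FIFO and last-in first-out (LIFO) networks can be unstable \cite{AAF}, in the
case of FIFO at arbitrarily light load \cite{BGL}. Each of these results
concerns a specified discipline or reflection matrix.

We treat all disciplines satisfying three basic axioms at once. The main result,
Theorem \ref{main}, says that the two properties recalled above extend to all
networks only if the classes are served in one fixed order of priority. For any
other scale invariant discipline, such as FIFO, no nonanticipating selection
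principle can repair the failure, because some random inputs have no adapted
solution at all. Theorem \ref{unit} shows that, for FIFO and every other
integral representation, uniqueness fails even with constant service rates and
no overload. Theorem \ref{ring} identifies the networks in which \eqref{fifo}
does determine the flow.

Three ideas are borrowed. Obtaining a hierarchy from the acyclicity of a
relation of influence goes back to Satterthwaite and Sonnenschein \cite{SS} in
allocation theory. Producing a nonzero solution from the origin out of a
self-similar growing trajectory is the device behind examples such as those in
\cite{BEK}. The obstruction to adapted solutions is of the kind found by
Tsirelson \cite{TSI}. The new step is a construction that turns any cycle of
influence, however weak or irregular, into an exact amplifier.

The results are stated in Section \ref{problem}. Section \ref{aux} treats static
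priority and contains the auxiliary results. The three theorems are proved in
Sections \ref{proof1}, \ref{proof2} and \ref{proof3}.

\section{The problem}
\label{problem}

Let $\MM$ be the set of locally finite nonnegative measures on $[0,\infty)$
without atoms. We identify $A\in\MM$ with the function $A(t)=A(0,t]$. Fix a
number $k\ge2$ of classes.

\begin{definition}[Discipline]
A {\em discipline} is a map
\[
\Pi:\MM^{k+1}\to\MM^k,\qquad (A_1,\dots,A_k,C)\mapsto(D_1,\dots,D_k),
\]
with the following properties, in which $Q_i:=A_i-D_i$ and $Q^*$ is given by
\eqref{Qstar} with $A=\sum_iA_i$.
\begin{itemize}
\item[\rm(D1)] Work conservation: $Q_i\ge0$ and $\sum_iQ_i=Q^*$.
\item[\rm(D2)] Nonanticipation: the departures $D_i$ on $[0,t]$ depend only on
the arguments of $\Pi$ on $[0,t]$.
\item[\rm(D3)] Restart: if $Q^*(s)=0$, then $\Pi$ maps the measures
$A_i(s,s+\cdot\,]$, $C(s,s+\cdot\,]$ to the measures $D_i(s,s+\cdot\,]$.
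\end{itemize}
It is {\em scale invariant} if it commutes with the maps
$F\mapsto\lambda F(\cdot/\lambda)$, $\lambda>0$. It is a {\em static priority}
if the classes can be numbered so that, for every $i$, $Q_1+\dots+Q_i$ is always
the reflection of $A_1+\dots+A_i-C$.
\end{definition}

No continuity, monotonicity or symmetry is assumed. The following family of
rules generalizes \eqref{fifo}.

\begin{definition}[Integral representation]
An {\em integral representation} assigns to each $(A,C)\in\MM^2$ a kernel
$K(s,t)\in[0,1]$, $0\le s\le t$, measurable in $s$ and nonincreasing in $t$,
such that $Q^*(t)=\int_0^tK(s,t)\,dA(s)$. It divides the content among any
number of classes by
\[
Q_i(t)=\int_0^tK(s,t)\,dA_i(s).
\]
\end{definition}

FIFO is one example. LIFO is another, with $K(\cdot,t)$ the density of
$s\mapsto\min_{[s,t]}Q^*$ with respect to $A$. Service in proportion to the
contents corresponds to $K(s,t)=\exp(-\int_s^tdC/Q^*)$ if $Q^*>0$ on $[s,t]$,
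and $K(s,t)=0$ otherwise. These three are scale invariant disciplines, and none
is a static priority.

A {\em network} is a finite set of nodes together with a route for each class,
a route being a sequence of distinct nodes. It is {\em feedforward} if the nodes
can be ordered so that every route is increasing. The {\em data} are external
arrivals $E_i\in\MM$ for the classes and capacities $C_v\in\MM$ for the nodes.
A {\em solution} is a family of flows $A_{i,v},D_{i,v}\in\MM$ such that
\begin{equation}
\label{net}
(D_{1,v},\dots,D_{k,v})=\Pi(A_{1,v},\dots,A_{k,v},C_v)\quad\text{for all }v.
\end{equation}
Here $A_{i,v}=E_i$ if $v$ is the first node of route $i$, $A_{i,v}=D_{i,u}$ if
$v$ directly follows $u$ on that route, and $A_{i,v}=0$ if $v$ is not on it.
The contents are $Q_{i,v}=A_{i,v}-D_{i,v}$. A feedforward network has exactly
one solution, found node by node.

By {\em stationary data} we mean jointly stationary and ergodic random measures
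$E_i,C_v$ on $\R$, without atoms, with finite intensities $e_i\ge0$ and $c_v>0$.
Their {\em load} is the maximum over $v$ of $\sum e_i/c_v$, the sum being over
the classes that visit $v$. A {\em stationary solution} consists of flows on
$\R$, linked by the routes as above, and finite contents satisfying
$dQ_{i,v}=dA_{i,v}-dD_{i,v}$, all jointly stationary with the data. Each node
must be empty at arbitrarily remote past times, and must obey $\Pi$ from every
time at which it is empty. The probability space may be enlarged. A random
solution, stationary or not, is {\em adapted} if its contents at each time $t$
are measurable with respect to the completed $\sigma$-field generated by the
data up to $t$.

\begin{theorem}
\label{main}
Let $\Pi$ be a discipline for $k\ge2$ classes, used at every node. The following
are equivalent.
\begin{itemize}
\item[\rm(i)] $\Pi$ is a static priority.
\item[\rm(ii)] In every network, stationary data with load less than $1$ have at
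most one stationary solution.
\item[\rm(iii)] In every network, stationary data with load less than $1$ have an
adapted stationary solution.
\end{itemize}
The bound $1$ may be replaced by any smaller positive number. If $\Pi$ is scale
invariant, each of the following is also equivalent to {\rm(i)}.
\begin{itemize}
\item[\rm(iv)] In every network, all data on $[0,\infty)$ have at most one
solution.
\item[\rm(v)] In every network, all random data on $[0,\infty)$ have an adapted
solution.
\item[\rm(vi)] In every network, a solution can be chosen for all data so as to
depend continuously on them, for locally uniform convergence.
\item[\rm(vii)] The solution maps of feedforward networks with $N$ nodes are
Lipschitz in the uniform norm, with a constant $e^{o(N)}$.
\end{itemize}
\end{theorem}

Under static priority the Lipschitz constant is at most $(2N+2)^k$ in every
network. So, even without feedback, the worst-case sensitivity of a scale
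invariant discipline is either polynomial or at least exponential in the size of
the network.

The theorem concerns rules that see only the class label of the fluid, and not,
for example, a hop count or a time stamp. Its counterexamples use capacities
that vary in time and vanish on intervals. We do not obtain a characterization
for constant capacities, but for integral representations we prove the
following.

\begin{theorem}
\label{unit}
There is a network with $C_v(t)=t$ for all $v$, and there are external arrivals
with rates at most $0.999$, such that classes sharing a node never have external
arrivals at the same time, and such that the following hold whichever integral
representations are used at the nodes.
\begin{itemize}
\item[\rm(a)] There is a solution in which all nodes stay empty, and another in
which the total content is at least $\delta t$ for all $t$, where $\delta>0$.
\item[\rm(b)] One can delete the arrivals in an arbitrarily short initial interval,
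and add a burst of arbitrarily small mass, so that the solution is unique and its
total content grows linearly.
\end{itemize}
\end{theorem}

The load here is much higher than in the FIFO examples of \cite{BGL}. What is new
is that one network and one input serve for every kernel.

\begin{theorem}
\label{ring}
For a given network with the FIFO discipline, the following are equivalent: the
network is feedforward; all data on $[0,\infty)$ have exactly one solution;
stationary data with load less than $1$ have at most one stationary solution.
Every network that is not feedforward has $C^\infty$ data with a continuum of
solutions.
\end{theorem}

\section{Static priority and auxiliary results}
\label{aux}

With $X=A-C$, formula \eqref{Qstar} gives
\begin{equation}
\label{semigroup}
Q^*(t)=\sup_{s\le u\le t}X(u,t]\ \vee\ \big(Q^*(s)+X(s,t]\big),\qquad s\le t;
\end{equation}
see \cite[Lemma 2]{AK}. Hence, under any discipline, a node emits at most
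$C(s,t]$ during $(s,t]$. If it holds $y$ at time $s$ and has no arrivals during
$(s,t]$, it emits exactly $y\wedge C(s,t]$. In particular, a large enough
capacity sends all its contents on to their next nodes. We use these facts
without further comment.

\begin{lemma}
\label{germ}
Let a node have flows $A_i,D_i\in\MM$ and capacity $C$. Suppose that it is empty
at times $s_n\downarrow0$ and obeys $\Pi$ from each $s_n$. Then it obeys $\Pi$
from time $0$.
\end{lemma}

\begin{proof}
The total content at time $t>0$ equals $\sup_{s_n\le s\le t}X(s,t]$ for all large
$n$, so it equals $Q^*(t)$. In particular $Q^*(s_n)=0$. By (D3), the contents
produced by $\Pi$ from time $0$ agree with the given ones on every
$[s_n,\infty)$.
\end{proof}

The positive half of Theorem \ref{main} is standard. We include the proof.

\begin{proposition}
\label{priority}
A static priority satisfies {\rm(ii)--(vii)}. In a network with $N$ nodes all
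data have exactly one solution, and it is Lipschitz in the data with constant
$(2N+2)^k$.
\end{proposition}

\begin{proof}
At a single node put $Y_0=C$ and
$Y_i(t)=\sup_{s\le t}(C-A_1-\dots-A_i)(s)$. The definition of priority says that
$Y_i=C-D_1-\dots-D_i$. Since $A_i$ is nondecreasing,
$Y_i(t)=\sup_{s\le t}\{Y_{i-1}(s)-A_i(s)\}$, and therefore
\begin{equation}
\label{prio}
D_i(t)=\inf_{0\le s\le t}\{A_i(s)+Y_{i-1}(t)-Y_{i-1}(s)\}.
\end{equation}
In a network, \eqref{prio} determines the flows of class $1$ along its route,
then those of class $2$, and so on. The result is the unique solution, and it
depends on the data in a nonanticipating way.

Let two sets of data be at uniform distance $\delta$ on $[0,T]$, and let
$\delta_i$ be the largest distance there between corresponding flows of class
$i$. By \eqref{prio},
\[
\delta_i\le\delta+2N(\delta+\delta_1+\dots+\delta_{i-1}).
\]
Hence $\delta+\delta_1+\dots+\delta_i\le(2N+2)^i\delta$. This proves (iv)--(vii).

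In a stationary solution, letting an empty time of $v$ tend to $-\infty$ gives
\begin{equation}
\label{loynes}
Q_{1,v}(t)+\dots+Q_{i,v}(t)
=\sup_{s\le t}\,(A_{1,v}+\dots+A_{i,v}-C_v)(s,t].
\end{equation}
The same induction on classes and along routes proves (ii).

For (iii), use \eqref{loynes} as a definition, in that order. Suppose that the
$A_{l,v}$, $l\le i$, are adapted stationary functions of the data, with
intensity $e_l$ whenever $l$ visits $v$. By the ergodic theorem, the expression
under the supremum tends to $-\infty$ as $s\to-\infty$. So the supremum is finite
and is attained at some $s$, and the right side of \eqref{loynes} vanishes at
that time $s$. From each of these zeros, \eqref{loynes} is the priority rule for
classes $1,\dots,i$. Thus $dD_{i,v}:=dA_{i,v}-dQ_{i,v}$ is a nonnegative measure.
It has the intensity of $A_{i,v}$, because $Q_{i,v}(t)/t\to0$ in probability.
This completes the induction.
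\end{proof}

\begin{definition}[Influence]
Class $j$ {\em influences} class $i\ne j$ if there are
$(A_1,\dots,A_k,C)\in\MM^{k+1}$ and $T>0$ such that $D_i(T)$ changes when $A_j$
is replaced by $0$. We call $(A_1,\dots,A_k,C,T)$ a {\em witness}.
\end{definition}

\begin{lemma}
\label{cycle}
If $\Pi$ is not a static priority, there are distinct classes
$i_0,\dots,i_{p-1}$, $p\ge2$, such that $i_\beta$ influences $i_{\beta+1}$ for
every $\beta$, indices being taken modulo $p$.
\end{lemma}

\begin{proof}
If there is no such cycle, number the classes so that $j$ influences $i$ only
when $j<i$. Replacing $A_{i+1},\dots,A_k$ by $0$, one at a time, leaves
$D_1,\dots,D_i$ unchanged. By (D1), $Q_1+\dots+Q_i$ is then the reflection of
$A_1+\dots+A_i-C$.
\end{proof}

\section{Proof of Theorem \ref{main}}
\label{proof1}

By Proposition \ref{priority}, it remains to refute (ii)--(vii) when $\Pi$ is not
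a static priority. The idea is to store one bit as the presence or absence of a
batch of class $j$. We replay a witness many times, reusing the same batch, and
add up the effects on class $i$. The sum is large enough to store the bit as a
bigger batch of class $i$. The bit is then passed around the cycle of Lemma
\ref{cycle}.

\subsection*{The network}

Fix the cycle and a witness for each of its arcs. For the arc $\beta$, call
$j=i_\beta$ the {\em control} and $i=i_{\beta+1}$ the {\em target}. Put
$w_l=A_l(T)$. For $x\in[0,\infty]$, let $d(x)$ be the value of $D_i(T)$ when
$A_j$ is replaced by $A_j\wedge x$. The dependence on $\beta$ is suppressed.
By the choice of the witness and (D2),
\[
0\le d(x)\le w_i,\qquad d(0)\ne d(\infty),\qquad
d(x)=d(\infty)\ \text{ for }x\ge w_j.
\]
Choose $h>0$ and an integer $m$ such that, for every arc,
\begin{equation}
\label{gain}
h\ge w_j,\qquad m\,|d(\infty)-d(0)|\ge4h.
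\end{equation}

The network has one {\em block} for each arc. A block consists of shared nodes
$g_1,\dots,g_m$ and, for each class $l$, private nodes
$r_{l,1},\dots,r_{l,m+2}$. Class $l$ crosses the block in the order
\[
r_{l,1},\ g_1,\ r_{l,2},\ g_2,\ \dots,\ r_{l,m},\ g_m,\ r_{l,m+1},\ r_{l,m+2}.
\]
Every class crosses every block once. The target of block $\beta$ crosses them
in the order $\beta,\beta+1,\dots,\beta-1$, and classes outside the cycle cross
them in any order. Let $N$ be the number of nodes.

Say that the network is {\em ready} for block $\beta$, with control $j$, if all
nodes are empty except possibly $r_{j,1}$ in block $\beta$ and $r_{j,m+1}$ in
block $\beta-1$. The content of the first of these two nodes is the
{\em signal}.

\subsection*{The data}

The data are made of consecutive operations. During an operation, all arrivals
and capacities that are not mentioned are zero. To {\em inject} an amount of a
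class is to supply it externally during one time unit. To {\em serve} an amount
at a node is to give the node that much capacity during one time unit. To
{\em flush} a node is to serve $\Lambda$ there, where $\Lambda$ is a large
constant. To {\em move} fluid to a later node of its route, or out of the
network, is to flush in order its present node and those in between. To
{\em sweep} a set of nodes is to flush each of them, and to repeat this $N$
times.

A {\em phase} of block $\beta$ has a parameter
$\xi=(\epsilon,\eta)\in\{0,1\}^2$. Put
\[
z_0(x)=m\,d(x),\qquad z_1(x)=m\,(w_i-d(x)),\qquad
\theta=\big(z_\epsilon(0)\wedge z_\epsilon(\infty)\big)+2h\eta .
\]
The phase consists of the following steps, in which the named nodes are those of
block $\beta$.
\begin{enumerate}
\item Inject $mw_i$ of class $i$, and $w_l$ of each class $l\ne i,j$. Move each
of these batches to the node $r_{l,1}$ of its class.
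\item For $q=1,\dots,m$ do the following.
\begin{itemize}
\item[(a)] During a time $T$, give each $r_{l,q}$ the capacity $A_l$ of the
witness, and give $g_q$ the capacity $C$ of the witness.
\item[(b)] Move the content of $r_{i,q+1}$ to $r_{i,m+2}$.
\item[(c)] Flush $r_{1,q},\dots,r_{k,q}$, and then $g_q$.
\end{itemize}
\item If $\epsilon=1$, move the content of $r_{i,m+2}$ out of the network, and
then flush $r_{i,m+1}$.
\item Serve $\theta$ at $r_{i,m+2}$. Sweep all nodes of the network other than
$r_{i,m+1}$ and $r_{i,m+2}$. Flush $r_{i,m+2}$.
\end{enumerate}
We add idle time so that all phases have the same length $\tau$, which does not
depend on $\Lambda$. Let $B$ be the largest total amount injected in a phase.
Then $B\ge h$ by \eqref{gain}. We take $\Lambda\ge3NB$. Note that every node is
flushed at least once in every phase.

A phase is {\em good}, in a given solution, if each of its flushes empties the
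node concerned. This is certainly so if the total content stays at most
$\Lambda$. A number $x\ge0$ is {\em $h$-sharp} if $x=0$ or $x\ge h$, and its
{\em bit} is $\1(x>0)$. We write $\oplus$ for addition modulo $2$, and set
$\kappa=\1(d(\infty)<d(0))$.

\begin{lemma}
\label{phase}
Consider a good phase of block $\beta$.
\begin{itemize}
\item[\rm(a)] At its end the network is ready for block $\beta+1$.
\item[\rm(b)] Suppose that at its start the network is ready for block $\beta$,
with signal $x$. Then the flows during the phase are uniquely determined. The
final contents depend only on $d(x)$ and $\xi$, their sum is at most $B$, and the
new signal is
\[
x'=(z_\epsilon(x)-\theta)^+ .
\]
\item[\rm(c)] If $x$ is $h$-sharp with bit $b$, then $x'$ is $2h$-sharp with bit
$b\oplus\epsilon\oplus\kappa$.
\item[\rm(d)] For every $x$ and $\epsilon$, at least one of the two values of
$\eta$ makes $x'$ $2h$-sharp.
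\end{itemize}
\end{lemma}

\begin{proof}
(a) Routes have at most $N$ nodes, so the sweep in step 4 empties all the nodes
swept. The last flush sends the content of $r_{i,m+2}$ to the next node of route
$i$. This is $r_{i,1}$ in block $\beta+1$, and $i$ is the control of that block.

(b) The private nodes of class $j$ outside the block get no capacity before the
sweep, so the fluid left in block $\beta-1$ plays no role. We claim that, just
before the $q$th repetition of step 2, the contents of the block are
\[
\begin{array}{ll}
x\ \text{ at } r_{j,q}, & mw_i-(q-1)d(x)\ \text{ at } r_{i,q},\\[2pt]
w_l\ \text{ at } r_{l,q}\ \ (l\ne i,j),\qquad & (q-1)d(x)\ \text{ at } r_{i,m+2},
\end{array}
\]
and zero elsewhere. For $q=1$ this is the result of step 1. Assume it for some
$q\le m$. The node $r_{i,q}$ holds at least $w_i$. So, during 2(a), the node
$g_q$ receives $A_j\wedge x$ from $r_{j,q}$, and $A_l$ from $r_{l,q}$ for each
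$l\ne j$. As $g_q$ was empty, (D2) and (D3) determine its departures, and it
sends exactly $d(x)$ of class $i$ to $r_{i,q+1}$. Step 2(b) carries this amount
through empty nodes to $r_{i,m+2}$. Step 2(c) gathers all the remaining fluid of
each class $l$ in the block at $r_{l,q+1}$. This proves the claim for $q+1$.

After step 2, therefore, $r_{i,m+1}$ holds $z_1(x)$ and $r_{i,m+2}$ holds
$z_0(x)$. After step 3, $r_{i,m+2}$ holds $z_\epsilon(x)$. Step 4 removes up to
$\theta$ of this amount, discards all fluid outside these two nodes, and makes
what remains at $r_{i,m+2}$ the new signal. Only fluid of class $i$ is left, and
all of it was injected in this phase. Outside 2(a), every operation serves a
single node, which either holds one class or is emptied, so its flows are
determined as well.

(c) Let $z_-<z_+$ be the two numbers $z_\epsilon(0)$, $z_\epsilon(\infty)$. Then
$z_+-z_-\ge4h$ by \eqref{gain}, and $\theta\in\{z_-,z_-+2h\}$. If $x$ is
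$h$-sharp, $z_\epsilon(x)$ is one of $z_\pm$. The value $z_-$ gives $x'=0$, and
the value $z_+$ gives $x'\ge2h$. Finally, $z_\epsilon(\infty)=z_+$ exactly when
$\epsilon=\kappa$.

(d) If $z_\epsilon(x)\ge z_-+2h$, take $\eta=0$. Otherwise take $\eta=1$.
\end{proof}

Conversely, starting from a ready state with total content at most $B$, the
flows described in this proof obey $\Pi$ at every node and make the phase good.
We call the choice $\xi=(\kappa,0)$ {\em neutral}. A neutral phase preserves the
bit of a sharp signal.

In the next lemma, \emph{sharp} refers to a deterministic level that may depend
on $n$.

\begin{lemma}
\label{tsirelson}
Let $\xi_n=(\epsilon_n,\eta_n)$, $n<0$, be independent and uniform on
$\{0,1\}^2$, and let $U$ be a random variable independent of them. Suppose that
$x_{n+1}=f_n(x_n,\xi_n)$ for $n<0$, where the deterministic maps $f_n$ have the
following properties.
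\begin{itemize}
\item If $x_n$ is sharp with bit $b_n$, then $x_{n+1}$ is sharp with bit
$b_n\oplus\epsilon_n\oplus\kappa_n$, where $\kappa_n$ is deterministic.
\item For all $x_n$ and $\epsilon_n$, some value of $\eta_n$ makes $x_{n+1}$
sharp.
\end{itemize}
Then it is impossible that, for every $n\le0$, $x_n$ is a measurable function of
$U$ and $(\xi_q)_{q<n}$.
\end{lemma}

\begin{proof}
Suppose that it is, and let $\pi_n$ be the probability that $x_n$ is not sharp.
Since $\xi_n$ is independent of $x_n$, we have $\pi_{n+1}\le\pi_n/2$. This holds
for all $n<0$, so every $\pi_n$ is zero. Consequently
\[
b_0=b_n\oplus\epsilon_n\oplus\dots\oplus\epsilon_{-1}
\oplus\kappa_n\oplus\dots\oplus\kappa_{-1}\quad\text{a.s.}
\]
The bit $\epsilon_n$ is fair and independent of
$(b_n,U,\xi_{n+1},\dots,\xi_{-1})$. Hence $b_0$ is fair and independent of
$(U,\xi_{n+1},\dots,\xi_{-1})$. As $n$ is arbitrary, $b_0$ is independent of
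$(U,(\xi_q)_{q<0})$. But it is a function of these variables, which is a
contradiction.
\end{proof}

\subsection*{Failure of (ii) and (iii)}

Let $U$ be uniform on $[0,p\tau)$, and put $t_n=n\tau-U$ for $n\in\mathbb Z$.
During $[t_n,t_{n+1}]$, run a phase of block $n\bmod p$ with parameter $\xi_n$.
The parameters are either all neutral, or independent and uniform and independent
of $U$. In both cases the data are stationary and ergodic. Their load is at most
$B/\Lambda$, which can be made arbitrarily small.

Take the neutral parameters and fix $b\in\{0,1\}$. By Lemma \ref{phase}, a phase
of block $\beta$ started from any ready state with an $h$-sharp signal of bit $b$
ends in one and the same state, which we call $S_\beta(b)$. This state is ready
for block $\beta+1$, has total content at most $B$, and has a $2h$-sharp signal
of bit $b$. Joining the phases that lead from $S_{\beta-1}(b)$ to $S_\beta(b)$
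gives a trajectory of period $p\tau$, in which every node empties during every
phase. After the shift by $U$, it is a stationary solution. The two values of $b$
give different solutions, so (ii) fails.

Now take the random parameters, and consider any stationary solution. We first
show that, almost surely, all its phases are good. Let $V(t)$ be the total
content, each unit of fluid being weighted by the number of services it still
needs. During a phase, injections add at most $NB$ to $V$, while a flush that
fails to empty its node lowers $V$ by $\Lambda\ge3NB$. By Lemma \ref{phase}, two
consecutive good phases leave a ready state with content at most $B$, and then
all later phases are good. So if some phase is bad, every pair of consecutive
earlier phases contains a bad one, and lowers $V$ by at least $NB$. It follows
that $V(t)\to\infty$ as $t\to-\infty$. For a finite stationary process this has
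probability zero.

The network is therefore ready at every $t_n$, and the signals $x_n$ at these
times satisfy the hypotheses of Lemma \ref{tsirelson}, with level $h$. Suppose
that the solution is adapted. Approximate $t_n$ from below by rational times
depending only on $U$. By continuity of the contents, $x_n$ is then almost surely
a function of $U$ and $(\xi_q)_{q<n}$. Lemma \ref{tsirelson} excludes this, so
(iii) fails.

\subsection*{Failure of (iv)--(vii)}

Assume now that $\Pi$ is scale invariant, and put $t_n=2^n\tau$. For $n<0$, run
during $[t_n,t_{n+1}]$ a phase of block $n\bmod p$, with all durations and
amounts multiplied by $2^n$. Let there be no arrivals and no capacity after time
$\tau$. The resulting data belong to $\MM$. By scale invariance, Lemma
\ref{phase} applies to phase $n$ with all amounts multiplied by $2^n$. In
particular, that phase turns a $2^nh$-sharp signal into a $2^{n+1}h$-sharp one.

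The amount injected up to time $t_{n+1}$ is at most $2^{n+1}B\le2^n\Lambda$.
Hence all phases are good in every solution, and every solution is ready at
every $t_n$.

With neutral parameters and $b\in\{0,1\}$, join the phases so that the state at
time $t_{n+1}$ is $2^nS_{n\bmod p}(b)$. The flows during phase $n$ are $O(2^n)$.
So the cumulative flows from time $0$ are finite, and the contents tend to $0$ as
$t\downarrow0$. Every node empties in every phase, and Lemma \ref{germ} shows
that we have a solution. The signal at time $\tau$ is $0$ if $b=0$ and at least
$h$ if $b=1$. Thus (iv) fails.

With independent uniform parameters, the data up to time $t_n$ are a function of
$(\xi_q)_{q<n}$. The signals of an adapted solution would contradict Lemma
\ref{tsirelson}, with levels $2^nh$ and $U$ constant. Thus (v) fails.

Return to the neutral parameters, and fix $n<0$ and $b\in\{0,1\}$. Delete the
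phases before $n$. Use the interval $[0,t_n]$ instead to inject an amount $2^nhb$
of the control class of phase $n$ and to move it to its node $r_{j,1}$, with
flushes of size $2^n\Lambda$. Since $h\le B$, all phases are still good. By Lemma
\ref{phase}, these data have a unique solution, whose signal at time $\tau$ is
$0$ if $b=0$ and at least $h$ if $b=1$. For both values of $b$, the data are
within uniform distance $O(2^n)$ of the original ones. Letting $n\to-\infty$
shows that (vi) fails.

Finally, repeat the last construction with a separate copy of the appropriate
block for each of the phases $n,\dots,-1$, followed by one more block, and let
all classes cross these blocks in that order. This network is feedforward and has
$(|n|+1)(m+k(m+2))$ nodes. The proof of Lemma \ref{phase} is unchanged, because
each block is still directly followed by the next one on the route of its target.
The data for $b=0$ and $b=1$ are at distance $2^nh$, while the final signals
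differ by at least $h$. So the Lipschitz constant is at least $2^{|n|-1}$, and
(vii) fails. The proof of Theorem \ref{main} is complete. \qed

\section{Proof of Theorem \ref{unit}}
\label{proof2}

In this section $\rho=0.999$, and every node has unit rate and uses some integral
representation. We arrange that the arrivals during each busy period have a fixed
composition. The kernel then has no effect.

\begin{lemma}
\label{mix}
Suppose that a node is empty at time $t$ and that $A_l=\pi_lA$ on $(t,t']$, for
constants $\pi_l$. Then $Q_l=\pi_lQ^*$ on $[t,t']$. In particular, let the classes
arrive during $[t,e]$ at constant rates $\alpha_l$ with sum $\alpha\ge1$, and let
nothing more arrive until the node is empty. Then class $l$ leaves at rate
$\alpha_l/\alpha$ during $[t,t+\alpha(e-t)]$.
\end{lemma}

\begin{proof}
Since $Q^*(t)=0$, we have $K(s,t)=0$ for $A$-almost every $s\le t$. By
monotonicity, the same holds for $K(s,u)$ with $u\ge t$. So, for $u\in[t,t']$,
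\[
Q_l(u)=\int_t^uK(s,u)\,dA_l(s)=\pi_lQ^*(u).
\]
The second assertion follows because the total output has rate $1$ during the
busy period.
\end{proof}

Consider a class that flows at rate at most $1$ before time $t$, flows at a
constant rate $r\in(1-\rho,1]$ during $[t,e]$, and then stops. Send it through a
node at which an auxiliary class, with a one-node route, is injected during
$[t,e]$ at a rate $f\in[1-r,\rho]$. By Lemma \ref{mix}, the flow before $t$ is
unaffected, and the mass after $t$ comes out at a constant rate $r'$, where
\[
1/r'=1+f/r .
\]
The iterates of $y\mapsto1+\rho y$ increase to $1/(1-\rho)$. So a finite series of
such nodes, with a smaller $f$ at the last one if necessary, lowers the rate to
any prescribed value in $(1-\rho,r]$. We call this series a {\em brake started at
time $t$}. Its auxiliary classes are injected only after time $t$.

We now describe a {\em round}. It uses four classes $X,Y_1,Y_2,Z$, three nodes
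$u_1,u_2,u_3$ and four brakes. Class $X$ has been injected before time $0$. It
arrives at rate at most $1$ before time $0$, and after time $0$ a unit mass of it
arrives at a constant rate $r_0\in[1/2,1]$, to be specified below.
\begin{enumerate}
\item A brake started at time $0$ slows $X$ to rate $1/2$ on $[0,2]$. It then
enters $u_1$, where $Y_1$ is injected at rate $\rho$ during $[0,2]$. Both leave at
constant rates until time $2\rho+1$. The mass of $Y_1$ that leaves after time $2$
is
\[
\mu_1=\frac{2\rho\,(2\rho-1)}{2\rho+1}=0.6651\ldots
\]
\item A second brake started at time $0$ slows $X$ to rate $1/10$ on $[0,10]$. It
then enters $u_2$, its last node, where $Y_2$ is injected at rate $\rho$ during
$[2,10]$. Class $Y_2$ leaves at rate $\rho/(\rho+0.1)<0.91$. Its mass leaving
after time $10$ is
\[
\mu_2=\frac{8\rho\,(\rho-0.9)}{\rho+0.1}=0.7199\ldots
\]
\item After $u_1$, a brake started at time $2$ slows $Y_1$ to rate $\mu_1/48$ on
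$[2,50]$. After $u_2$, a brake started at time $10$ slows $Y_2$ to rate
$\mu_2/40$ on $[10,50]$. Both rates exceed $1-\rho$. Both classes then enter
$u_3$, their last node. Their combined rate is below $1$ before time $10$, and
during $[10,50]$ it is
\[
\sigma=\mu_1/48+\mu_2/40=0.03185\ldots
\]
\item Class $Z$ is injected at $u_3$ at rate $\rho$ during $[10,50]$. It leaves at
the constant rate $r_0:=\rho/(\rho+\sigma)=0.969\ldots$, and its mass leaving
after time $50$ is
\[
\gamma=40\,r_0\,(\rho+\sigma-1)=1.196\ldots>1 .
\]
\end{enumerate}
Each assertion follows from Lemma \ref{mix}. At time $50$, class $Z$ is in the
position that $X$ had at time $0$, with mass $\gamma$ in place of $1$.

The network consists of two copies of these nodes. After $u_3$, class $Z$ of each
copy continues as class $X$ of the other copy. For $n\in\mathbb Z$, run a round in
copy $n\bmod2$, starting at $t_n=50\gamma^n/(\gamma-1)$, with all durations
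multiplied by $\gamma^n$. Then $t_{n+1}=t_n+50\gamma^n$, so each round supplies
the class $X$ of the next.

Different rounds in the same copy do not interfere. In round $n$, the nodes on
the path of $X$ carry fluid only between $t_{n-1}+10\gamma^{n-1}$ and
$t_n+11\gamma^n$. The other nodes carry fluid only between $t_n$ and
$t_n+52\gamma^n$. In either case, the intervals for $n$ and $n+2$ are disjoint.

In the time of a round, $X$ is injected before $0$, and $Y_1,Y_2,Z$ are injected
during $[0,2]$, $[2,10]$ and $[10,50]$. The auxiliary classes of a brake are
injected after the class being slowed has been injected. Hence no two classes
sharing a node are injected at the same time. So letting every class pass through
its route without delay gives a solution, in which all arrival rates are at most
$\rho$ and all nodes stay empty.

The rounds give a second solution. Indeed, every node is empty at times
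decreasing to $0$, so its total content is $Q^*$, as in the proof of Lemma
\ref{germ}. Lemma \ref{mix} then verifies the division among the classes in each
busy period. The total content $W$ of the network is continuous and satisfies
$W(\gamma t)=\gamma W(t)$. It is positive for $t>0$, since the busy periods of
$u_1,u_2,u_3$ cover the interval $(0,50]$ of a round. Hence $W(t)\ge\delta t$ for
some $\delta>0$, which proves (a).

For (b), delete the rounds before $n$. Instead, inject a mass $\gamma^n$ of the
class $X$ of round $n$ at rate $r_0$, starting at time $t_n$. Rounds
$n,n+1,\dots$ then run as before. To see that this is the only solution, argue by
induction on the rounds. During a round in one copy, the classes $Y_1,Y_2$ of the
other copy are not injected, and have fluid only at their last node. So fluid
moves only forwards in the following order: $u_3$ of the other copy, the nodes of
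the active copy in the order of the construction, and the path of $X$ in the
other copy. Lemma \ref{mix} determines the flows node by node in this order.
Since $t_n$ and $\gamma^n$ tend to $0$ as $n\to-\infty$, this proves (b). \qed

\section{Proof of Theorem \ref{ring}}
\label{proof3}

In a feedforward network the solution is determined node by node. The same is
true of a stationary solution: the total content of a node is
$\sup_{s\le t}(A-C)(s,t]$, as in \eqref{loynes}, and the discipline determines
the departures from each of its zeros. It remains to treat networks that are not
feedforward.

We begin with the ring of $n\ge2$ nodes, indexed modulo $n$, in which class $l$
has the route $(l,l+1)$. At node $l$, we call fluid of class $l$ {\em fresh} and
fluid of class $l-1$ {\em transit}. We use the operations of Section
\ref{proof1}, with $\Lambda=2n+4$. To {\em push} $y$ at node $l$ is to inject $y$
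of class $l$ and then serve $y$ at node $l$.

Suppose that node $l$ holds only transit fluid, of mass $u\in[0,1]$. Under FIFO,
pushing $1$ there leaves a fresh mass $u$ at node $l$, and sends a transit mass
$1-u$ to node $l+1$. If node $l+1$ was empty, we may then flush $l+1$ and
afterwards $l$. Node $l$ is now empty, and node $l+1$ holds a transit mass $u$.
We call these three operations a {\em relay} at $l$.

Relaying periodically around the ring preserves $u$. After a uniform random shift
of time, this gives stationary data with load at most $2/\Lambda$, and a
stationary solution for each $u\in[0,1]$.

Next, let node $1$ hold a transit mass $u\in[0,1]$, with all other nodes empty.
Perform the following steps.
\begin{enumerate}
\item Push $1$ at node $1$, and then relay at $2,\dots,n-1$. Node $1$ holds a
fresh mass $u$, and node $n$ holds a transit mass $1-u$.
\item Push $1$ at node $n$. Node $n$ holds a fresh mass $1-u$. Node $1$ holds a
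fresh mass $u$ followed by a transit mass $u$.
\item Push $2$ at node $1$. Its old content is served first, so it is left with a
fresh mass $2u$.
\item Flush node $2$, then node $n$, then node $1$.
\end{enumerate}
At the end, node $2$ holds a transit mass $2u$ and all other nodes are empty.

For each integer $q<0$, perform these steps during $[1/(|q|+1),1/|q|]$, with all
indices shifted by $q$ and all amounts multiplied by $2^q$. For every
$u\in[0,1]$, the trajectories that start the $q$th interval with transit mass
$2^qu$ fit together. By Lemma \ref{germ} they form a solution. The outcome of an
operation does not depend on its speed, so we may give each operation a smooth
rate supported inside its time slot. The derivatives of any fixed order are then
$O(2^q)$ times a power of $|q|$. Hence the data are $C^\infty$, including at time
$0$.

These data have no maximal solution, in contrast with the theorem of \cite{AK}.
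Our choice of $\Lambda$ makes every flush succeed in every solution. So, in the
scaled and shifted notation, every solution starts step 1 with some transit mass
$u\ge0$ at node $1$ and nothing else. After the first push, nodes $1$ and $2$
hold $u$ and $(1-u)^+$. No such pair dominates both $(0,1)$ and $(1,0)$.

Finally, consider any network that is not feedforward. Write $v\prec w$ if some
route visits $v$ before $w$. This relation has a cycle. Take a shortest one,
$v_1\prec\dots\prec v_n\prec v_1$, and choose for each $l$ a class $i_l$ that
visits $v_l$ before $v_{l+1}$. No route visits three nodes of the cycle. Otherwise
the first of them would precede two others, and one of these two relations would
give a shorter cycle. So the classes $i_l$ are distinct, and they meet the nodes
$v_l$ exactly as in the ring.

Give these classes and nodes the data of the ring. Give the other classes no
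arrivals, and give every other node the capacity $\sum_l(E_{i_l}+C_{v_l})$.
Extend a solution of the ring by letting fluid cross the other nodes without
delay. The arrivals at such a node never exceed its capacity, so the extension is
a solution. The construction preserves smoothness of the data, and in the
stationary case the load remains below $1$. This gives a continuum of solutions
in both settings. \qed

\end{document}
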